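\documentclass[11pt,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,algorithm,algorithmic}
\def\PP{\mathbb{P}}
\def\EE{\mathbb{E}}
\def\RR{\mathbb{R}}
\def\cN{\mathcal{N}}
\def\cH{\mathcal{H}}
\def\cB{\mathcal{B}}
\def\dist{\operatorname{dist}}
\def\alg{\mathrm{alg}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{Optimal Rates for Decentralized Noisy 20 Questions\\ in Every Time-Varying Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Agents in a time-varying network search for a point of $[0,1]$ by asking noisy threshold questions and passing messages. We determine how many digits of the point can be learned, up to universal constants, for every communication schedule and every noise profile. Say that one query precedes another if its response can arrive in time to influence it. Let $Z$ be the total weight of the chains in this order, where each query is weighted by the capacity of its channel. The optimal number of digits is of order $\log Z$. The converse holds for all strategies, even with unlimited messages and advance knowledge of the schedule. The matching algorithm knows nothing about the network: each agent queries a quantile of its posterior drawn from the arcsine law. We deduce a formula for the order of the optimal convergence rate on every fixed undirected graph. For $M$ agents of capacity $C$ on a $d$-dimensional grid it gives $\min\{MC,C^{1/(d+1)}\}$. For randomized pairwise gossip on the complete graph with error probability $\epsilon<1/2$, we find the exact large-network limit. The optimal rate tends to $4(1-\epsilon)$ nats per unit time, whereas a central controller attains $MC$.
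\end{abstract}

\section{Introduction}
In the decentralized 20 questions problem, $M$ agents try to locate a target $X^*\in[0,1]$. An agent picks a point, asks whether the target lies to its left, receives a noisy response, and communicates with its current neighbors. Tsiligkaridis, Sadler and Hero \cite{TSH15,CTH17} proposed an algorithm for fixed networks that combines posterior bisection with belief averaging. Tsiligkaridis \cite{source} extended it to asynchronous networks in which one random pair of agents interacts at a time. These papers address consistency. The motivation stated in \cite{source}, however, is speed: collaboration makes the error decay faster in simulations, and the benchmark is the centralized Bayesian controller of \cite{TSH14}. This raises the question of how fast a given network can search, and by what algorithm.

The difficulty is that a threshold question is useful only if it is asked close to the target. An agent with stale information usually asks something that the rest of the network could already answer. The relevant resource is therefore the pattern in which queries can build on one another.

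We show that this resource is measured by one quantity. Write $f\prec e$ if the response to query $f$ can reach the agent who poses query $e$ before $e$ is posed. Let $C_e$ be the capacity of the channel answering $e$, and let $S$ be the set of queries that a given agent has heard about. Our main result (Thm.~\ref{thm:main}) is that, up to universal multiplicative and additive constants,
\begin{equation}\label{eq:intro}
\log\frac{1}{\text{optimal error}}\ \asymp\ \log\ \sum_{k\ge0}\ \sum_{e_1\prec\cdots\prec e_k\text{ in }S}C_{e_1}\cdots C_{e_k}.
\end{equation}
This holds at every finite time. It needs no connectivity, symmetry, stationarity or bound on delays. A single algorithm, with no tuning parameters, attains (\ref{eq:intro}) for all agents and all times simultaneously.

We then evaluate the optimal exponential rate in the network models of \cite{TSH15,source}. On a fixed undirected graph its order is determined by the total capacities of balls (Thm.~\ref{thm:graph}). In the pairwise model of \cite{source} with doubly stochastic contact probabilities and common error probability $\epsilon$, no strategy exceeds $4(1-\epsilon)$ nats per unit time, however many agents take part. On the complete graph this constant is asymptotically exact (Thm.~\ref{thm:gossip}).

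\subsection{Prior Work}
For one agent, probabilistic bisection is due to Horstein \cite{Horstein}. Channel capacity is the optimal rate of noisy search \cite{BZ,BH,SF}, and Waeber, et al., \cite{WFH} proved geometric decay of the mean error of the continuous algorithm. Ben-Or and Hassidim \cite{BH} also treat batches of comparisons that receive one joint noisy answer. If arbitrary sets may be queried, non-adaptive questions already attain capacity \cite{ZH}, so staleness is no obstacle. We keep the threshold questions used in \cite{TSH15,source}.

For networks, the closest rate result is that of A.~and T.~Tsiligkaridis \cite{TT}. On a fixed graph with log-linear pooling, they show that the belief density at $X^*$ grows at a rate of at least a weighted average of the agents' capacities. This guarantee never exceeds the capacity of the best agent. The recent work \cite{T26} gives error certificates for decentralized adaptive sensing with finitely many hypotheses on a fixed graph, and does not cover continuous targets or time-varying graphs. For passive observations and finitely many hypotheses, Carpentiero, et al., \cite{CSMS} show that decentralization costs a constant factor in the error probability and nothing in the exponent. In our problem the network changes the exponent itself. We know of no earlier network-dependent converse for the rate of localization.

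Noiseless binary search with a constant delay was solved by Ambainis, Bloch and Schweizer \cite{ABS}. Their Fibonacci-type recurrence is a special case of the chain count, and Proposition~\ref{prop:noiseless} extends it to all schedules. The order $\prec$ is Lamport's \cite{Lamport}, and dependency graphs of oracle calls were used for lower bounds in optimization by Woodworth, et al., \cite{Woodworth}. Random posterior quantiles were studied numerically for root finding in \cite{RL}, and randomization is a known way to diversify parallel queries \cite{Kandasamy}. The main new ingredient here is Lemma~\ref{lem:arcsine}, which bounds from below the value of a stale arcsine query to any better informed observer.

\section{Notation}
The agents are indexed by $\cN=\{1,\dots,M\}$, and logarithms are natural. A \emph{schedule} specifies when each agent makes a query and when messages are sent and delivered. For queries $f,e$ we write $f\prec e$ if the response to $f$ can reach the agent making $e$, through memory and relayed messages, before $e$ is posed. This is a strict partial order. Put $S_e=\{f:f\prec e\}$. A finite set $S$ of queries is \emph{closed} if $S_e\subseteq S$ for every $e\in S$. The set $S_i(t)$ of queries whose responses can reach agent $i$ by time $t$ is closed.

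Query $e$ consists of a point $Q_e\in\RR$. Its response is
\[
Y_e=I(X^*\le Q_e)\oplus N_e,\qquad \PP(N_e=1)=\epsilon_e\in[0,1/2].
\]
The likelihood $l_e(y|x,q)$ equals $1-\epsilon_e$ if $y=I(x\le q)$ and $\epsilon_e$ otherwise. The bias and capacity of this binary symmetric channel are
\[
\theta_e=1-2\epsilon_e,\qquad C_e=\log2+\epsilon_e\log\epsilon_e+(1-\epsilon_e)\log(1-\epsilon_e).
\]
The series $C_e=\sum_{k\ge1}\theta_e^{2k}/(2k(2k-1))$ shows that $C_e\le\theta_e^2\log 2$.

A \emph{strategy} chooses each $Q_e$ as a measurable function of $(Y_f)_{f\prec e}$ and a shared random seed. An \emph{$S$-estimator} is a measurable function of $(Y_f)_{f\in S}$ and the seed. These functions may depend on the whole schedule and on all noise levels, so every message-passing protocol is covered. Let $R^*(S)$ be the infimum of $\EE|\xi-X^*|$ over all strategies and all $S$-estimators $\xi$.

For nonnegative weights $w=(w_e)$, the \emph{chain polynomial} of $S$ is
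\[
Z_S(w)=\sum_{k\ge0}\ \sum_{e_1\prec\cdots\prec e_k\text{ in }S}w_{e_1}\cdots w_{e_k},
\]
where the empty chain contributes $1$. It equals $\prod_e(1+w_e)$ for fully sequential queries and $1+\sum_ew_e$ for fully parallel ones. We write $w(A)=\sum_{e\in A}w_e$ and $\phi(a)=\sqrt{a(1-a)}$. The arcsine density on $(0,1)$ is $\rho(v)=1/(\pi\phi(v))$.

\section{Decentralized 20 Questions with Arcsine Queries}
The algorithm has a querying stage and a sharing stage, as in \cite{source}. Agents share \emph{records}, each consisting of a query label $e$ and the triple $(Q_e,Y_e,\epsilon_e)$. An agent holding the records of a closed set $S$ forms the belief
\begin{equation}\label{eq:posterior}
p_S(x)\propto\prod_{f\in S}l_f(Y_f|x,Q_f),\qquad x\in[0,1],
\end{equation}
with distribution function $F_S$ and median $\hat X_S=F_S^{-1}(1/2)$.

\begin{algorithm}
\caption{Decentralized Arcsine Search}\label{alg}
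\begin{algorithmic}[1]
\STATE Each agent starts with no records.
\STATE \textbf{Query:} when an agent with record set $S_e$ makes query $e$, it draws an independent $V_e\sim\rho$, asks at $Q_e=F_{S_e}^{-1}(V_e)$, and stores the new record.
\STATE \textbf{Share:} every message carries the sender's records, which the receiver adds to its own.
\STATE \textbf{Output:} at time $t$, agent $i$ reports $\hat X_{S_i(t)}$.
\end{algorithmic}
\end{algorithm}

The agents need no knowledge of the network, of $M$, or of the horizon. A message has at most one record per query in the sender's past. This is comparable to the beliefs exchanged in \cite{source}, which have up to one breakpoint per such query. Unlike those beliefs, a record discloses the error probability of its author.

Asking at the median would not suffice. If $M$ agents with the same belief all ask at its median, together they learn at most one bit. Arcsine queries let them gain order $\log(1+MC)$ nats without coordinating.

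\section{Optimal Accuracy of Decentralized Search}
Lemmas~\ref{lem:arcsine} and \ref{lem:step} lead to the error bound for Algorithm~\ref{alg} in Thm.~\ref{thm:upper}. Lemma~\ref{lem:shift} leads to the converse in Thm.~\ref{thm:converse}. The two are combined in Thm.~\ref{thm:main}.

\subsection{Assumptions}
The following assumptions are in force throughout.

\begin{assumption}(Memoryless Channels and Uniform Prior)
The target is uniform on $[0,1]$. Given the schedule, the target, the noise bits $N_e$ and the random seed are mutually independent.
\end{assumption}

\begin{assumption}(Exogenous Schedule)
The schedule, including the noise level of each query, is independent of the target and is not influenced by the strategy or the responses. It has finitely many queries in bounded time.
\end{assumption}

In this section the schedule is fixed. For a random schedule the results hold conditionally on it.

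\subsection{Analysis}
\begin{proposition}\label{prop:chain}(Chain Polynomial)
Let $S,S'$ be closed.
\begin{itemize}
\item[(a)] $Z_S(w)=1+\sum_{e\in S}w_eZ_{S_e}(w)$.
\item[(b)] $Z_S(kw)\le Z_S(w)^k$ for every positive integer $k$.
\item[(c)] $Z_{S\cup S'}(w)\le Z_S(w)+Z_{S'}(w)$.
\item[(d)] If $A_1,\dots,A_n\subseteq S$ and all of $A_k$ precedes all of $A_l$ whenever $k<l$, then $Z_S(w)\ge\prod_k(1+w(A_k))$.
\end{itemize}
\end{proposition}
\begin{proof}
Sorting chains by their last element gives (a), which implies (c). For (b), $Z_S(kw)$ is the total $w$-weight of chains whose elements are colored with $k$ colors. The color classes are $k$ chains that determine the colored chain. For (d), choosing at most one element from each $A_k$ gives a chain.
\end{proof}

In the next lemma, $U$ is the target measured in quantiles of the asker's belief. The $\sigma$-field $\cH$ represents whatever else an observer knows. The quantity $\Delta(v)$ measures how well a question at $v$ helps that observer decide whether $U\le u$.

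\begin{lemma}\label{lem:arcsine}
Let $U$ be uniform on $[0,1]$, let $\cH$ be any $\sigma$-field, and let $F$ be the conditional distribution function of $U$ given $\cH$. Fix $u\in(0,1)$. When $0<F(u)<1$, define
\[
\Delta(v)=\begin{cases}F(v)/F(u),&v\le u,\\ (1-F(v))/(1-F(u)),&v>u,\end{cases}
\qquad L=\int_0^1\Delta(v)^2\rho(v)\,dv,
\]
and otherwise set $L=0$. Then
\[
\EE[\phi(F(u))L]\ \ge\ \frac{\big(\EE\,\phi(F(u))\big)^2}{6\sqrt2\,\pi\,\phi(u)}.
\]
\end{lemma}
\begin{proof}
See Appendix A.
\end{proof}

The endpoint behavior of $\rho$ is essential to this lemma. If $\cH$ is generated by $\{U\le2u\}$ with $u$ small, the left side is at most $u\int_0^{2u}\rho$, while the right side is of order $u^{3/2}$. The lemma therefore fails for uniform quantiles, that is, for posterior sampling.

\begin{lemma}\label{lem:step}
Run Algorithm~\ref{alg}, fix $x\in(0,1)$, and let $B(S)=\EE\,\phi(F_S(x))$. If $S$ is closed, $e\notin S$ and $S_e\subseteq S$, then, with $1/0=\infty$,
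\[
\frac1{B(S\cup\{e\})}\ \ge\ \frac1{B(S)}+\frac{C_e}{40}\cdot\frac1{B(S_e)}.
\]
\end{lemma}
\begin{proof}
See Appendix B.
\end{proof}

Thus the reciprocal of the Bhattacharyya parameter $B$ grows at least as fast as a chain polynomial.

\begin{theorem}\label{thm:upper}
Under Algorithm~\ref{alg}, every closed set $S$ satisfies
\[
R_{\alg}(S):=\EE|\hat X_S-X^*|\le\frac{\pi}{8\,Z_S(C/40)}.
\]
\end{theorem}
\begin{proof}
We have $B(\emptyset)=\phi(x)$. Removing a maximal element and using induction, Lemma~\ref{lem:step} and Proposition~\ref{prop:chain}(a) give $B(S)\le\phi(x)/Z_S(C/40)$. The belief $p_S$ is the exact posterior (see Appendix B), and $\hat X_S$ is its median. Hence
\[
\EE|\hat X_S-X^*|=\int_0^1\EE\min\{F_S(x),1-F_S(x)\}\,dx.
\]
Now use $\min\{a,1-a\}\le\phi(a)$ and $\int_0^1\phi=\pi/8$.
\end{proof}

A random shift, as in \cite{BH}, removes the prior. If the agents share a uniform $W\in[0,1]$ and search for $(X^*+W)/2$, whose density is at most $2$, then Thm.~\ref{thm:upper} holds for every fixed target with $\pi/2$ in place of $\pi/8$.

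We turn to the converse. Given a deterministic strategy, let $g_S(\ell)$ be the supremum of $\PP(|\xi-X^*|\le\ell/2)$ over $S$-estimators $\xi$, and let $\kappa_S=\sup_{\ell>0}g_S(\ell)/\sqrt\ell$. Two nearby targets can be separated only by queries that fall between them, and each query point is itself an estimator. This gives a recursion in the opposite direction.

\begin{lemma}\label{lem:shift}
For every deterministic strategy and closed set $S$,
\[
\kappa_S\le16+32\sum_{e\in S}C_e\kappa_{S_e}.
\]
\end{lemma}
\begin{proof}
See Appendix C.
\end{proof}

\begin{theorem}\label{thm:converse}
For every strategy, closed set $S$, $S$-estimator $\xi$ and $\delta>0$,
\begin{align}
\PP(|\xi-X^*|\le\delta)&\le23\sqrt\delta\,Z_S(32C),\label{eq:convC}\\
\PP(|\xi-X^*|\le\delta)&\le2\delta\,Z_S(\theta).\label{eq:convT}
\end{align}
\end{theorem}
\begin{proof}
See Appendix D.
\end{proof}

Integrating (\ref{eq:convT}) gives $R^*(S)\ge1/(4Z_S(\theta))$. Without noise this is exact.

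\begin{proposition}\label{prop:noiseless}(Noiseless Search)
If $\epsilon_e=0$ for all $e\in S$, then $R^*(S)=1/(4Z_S(1))$.
\end{proposition}
\begin{proof}
See Appendix D.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
For every schedule, all noise levels, and every closed set $S$,
\[
\frac1{40}\log Z_S(C)\ \le\ \log\frac1{R_{\alg}(S)}\ \le\ \log\frac1{R^*(S)}\ \le\ 64\log Z_S(C)+9.
\]
\end{theorem}
\begin{proof}
The first inequality follows from Thm.~\ref{thm:upper} and Proposition~\ref{prop:chain}(b). The second holds by definition. For the third, take $\delta=(46Z_S(32C))^{-2}$ in (\ref{eq:convC}). The error then exceeds $\delta$ with probability at least $1/2$. Proposition~\ref{prop:chain}(b) gives $1/R^*(S)\le2/\delta\le4232\,Z_S(C)^{64}$, and $\log4232<9$.
\end{proof}

Since $1+C(S)\le Z_S(C)\le e^{C(S)}$, the mean error of agent $i$ under Algorithm~\ref{alg} tends to zero exactly when $C(S_i(t))\to\infty$. When this fails, no strategy is consistent for that agent.

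\section{Optimal Rates in Standard Networks}
Now let agent $j$ have a fixed error probability $\epsilon_j$ and capacity $C_j$. Assume $M\ge2$ and that some $C_j$ is positive. We consider two schedules.
\begin{itemize}
\item \emph{Synchronous rounds} \cite{TSH15}. In each round, every agent makes a query and then sends a message to all its neighbors in a fixed graph.
\item \emph{Pairwise gossip} \cite{source,Boyd}. Each agent has an independent rate-one Poisson clock. When the clock of $i$ ticks, $i$ makes a query and then exchanges messages with an agent $j$ chosen with probability $P_{i,j}$.
\end{itemize}
Let $r^*$ be the supremum of the $r\ge0$ for which some strategy has $S_i(t)$-estimators $\xi_{i,t}$ with
\[
\PP(|\xi_{i,t}-X^*|\le e^{-rt})\to1\quad\text{as }t\to\infty,\text{ for every }i.
\]
Let $r_{\alg}$ be the same quantity for Algorithm~\ref{alg}. Thms.~\ref{thm:upper} and \ref{thm:converse}, Proposition~\ref{prop:chain}(b) and Markov's inequality give the following rule. If for every $i$ and $\eta>0$ the quantity $t^{-1}\log Z_{S_i(t)}(C)$ lies in $[\gamma_1-\eta,\gamma_2+\eta]$ with probability tending to one, then
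\begin{equation}\label{eq:transfer}
\gamma_1/40\le r_{\alg}\le r^*\le64\gamma_2.
\end{equation}

For a connected undirected graph, let $\cB(i,s)$ be the set of agents within distance $s$ of $i$, and define
\[
\Gamma=\max_{i\in\cN}\ \max_{s=1,2,\dots}\ \frac1s\log\Big(1+s\sum_{j\in\cB(i,s)}C_j\Big).
\]

\begin{theorem}\label{thm:graph}
On every connected undirected graph, synchronous rounds satisfy
\[
\Gamma/120\le r_{\alg}\le r^*\le128\,\Gamma.
\]
Pairwise gossip with a uniformly chosen neighbor, on a graph of maximum degree $D$, satisfies
\[
\Gamma/(1600D)\le r_{\alg}\le r^*\le512(D+1)^3\,\Gamma.
\]
\end{theorem}
\begin{proof}
See Appendix E.
\end{proof}

Up to these constants, the network searches as fast as its best ball. For synchronous rounds on the complete graph, $\Gamma=\log(1+\sum_jC_j)$.

\begin{corollary}
On the grid $\{1,\dots,n\}^d$ with $M=n^d$ agents of capacity $C$, under either schedule, $r_{\alg}$ and $r^*$ are of order $\min\{MC,C^{1/(d+1)}\}$, with constants depending only on $d$.
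\end{corollary}
\begin{proof}
For the upper bound on $\Gamma$, use $|\cB(i,s)|\le\min\{M,(3s)^d\}$ and $\log(1+z)\le\min\{z,(d+1)z^{1/(d+1)}\}$. For the lower bound, take a corner $i$ and $s=\min\{n,\lceil C^{-1/(d+1)}\rceil\}$. Then $|\cB(i,s)|\ge(s/d)^d$ and $Cs^{d+1}\le2^{d+1}$, so $\Gamma$ is at least a constant times $Cs^d$.
\end{proof}

A planar grid of weak sensors thus gains linearly from collaboration up to about $C^{-2/3}$ agents. Further agents improve the rate by at most a constant factor.

For pairwise gossip on the complete graph we can find the constant.

\begin{theorem}\label{thm:gossip}
Consider pairwise gossip with a common error probability $\epsilon\in[0,1/2)$.
\begin{itemize}
\item[(a)] If $(P_{i,j})$ is doubly stochastic, then $r^*\le4(1-\epsilon)$ for every $M$.
\item[(b)] If $P_{i,j}=1/(M-1)$ for all $j\ne i$, then $r^*\to4(1-\epsilon)$ as $M\to\infty$.
\end{itemize}
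\end{theorem}
\begin{proof}
See Appendix F.
\end{proof}

A controller who sees each response at once attains rate $MC$ with the same clocks. By (a), every decentralized strategy attains a vanishing fraction of this as $M\to\infty$. By (b), a large enough network of arbitrarily weak agents still reaches more than half the rate of a noiseless one. The strategy for (b) differs from Algorithm~\ref{alg}. It uses $M$, $\epsilon$ and a common time reference, but no advance knowledge of the contacts.

Thm.~\ref{thm:gossip} also shows that for $0<\epsilon<1/2$, no choice of weight $w(\epsilon)$ turns (\ref{eq:intro}) into an asymptotic equality on all networks. A single agent forces $w=e^C-1<\theta$. With that weight, the proof of (a) bounds the growth rate of the chain polynomial by $2+2w$, which is below the limit $2+2\theta$ in (b).

\section{Conclusion}
The number of digits that a network can learn from noisy threshold questions is, up to universal constants, the logarithm of its capacity-weighted chain polynomial. Querying arcsine quantiles attains this on every schedule. The result yields the order of the optimal rate on fixed undirected graphs, and the converse is asymptotically exact for gossip on the complete graph. We have not optimized the universal constants. Bounded message lengths, schedules that react to the responses, and multidimensional targets are not covered.

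\appendices

\section{Proof of Lemma \ref{lem:arcsine}}
\begin{proof}
The statement is invariant under $(U,u)\mapsto(1-U,1-u)$, so assume $u\le1/2$. Put $K=3\sqrt2\,\pi\phi(u)$. We claim that for every $t>0$,
\begin{equation}\label{eq:weak}
\EE[\phi(F(u))I(L\le t)]\le Kt.
\end{equation}
Let $A=\{0<F(u)<1,\ L\le t\}\in\cH$, and assume $\PP(A)>0$. Define the positive numbers
\[
m_-=\PP(A,U\le u)=\EE[F(u)I_A],\qquad m_+=\PP(A,U>u)=\EE[(1-F(u))I_A].
\]
For $v\le u$, uniformity of $U$ gives
\[
\EE[F(u)\Delta(v)I_A]=\PP(A,U\le v)\ge m_--(u-v).
\]
Apply Jensen's inequality under the probability measure $F(u)I_A\,d\PP/m_-$. Since $m_-\le u\le 1/2$,
\[
t\ge\frac{\EE[F(u)LI_A]}{m_-}\ge\int_0^{m_-}\Big(1-\frac z{m_-}\Big)^2\rho(u-z)\,dz\ge\frac{m_-}{3\pi\phi(u)}.
\]
The same argument to the right of $u$, under $(1-F(u))I_A\,d\PP/m_+$, gives
\[
t\ge\int_0^{m_+}\Big(1-\frac z{m_+}\Big)^2\rho(u+z)\,dz\ge\frac{m_+}{3\pi\sqrt{(1-u)(u+m_+)}}.
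\]
Put $s=3\pi t$. The last display says $m_+^2\le s^2\phi(u)^2+s^2(1-u)m_+$. Therefore
\[
m_-\le\min\{u,s\phi(u)\},\qquad m_+\le s\phi(u)+s^2(1-u),
\]
and so $m_-m_+\le s^2\phi(u)^2+s^2u(1-u)=2s^2\phi(u)^2$. By Cauchy--Schwarz, $\EE[\phi(F(u))I_A]\le\sqrt{m_-m_+}\le Kt$. This proves (\ref{eq:weak}).

With $b=\EE\,\phi(F(u))$, we conclude that
\[
\EE[\phi(F(u))L]=\int_0^\infty\EE[\phi(F(u))I(L>t)]\,dt\ge\int_0^{b/K}(b-Kt)\,dt=\frac{b^2}{2K}.\qedhere
\]
\end{proof}

\section{Proof of Lemma \ref{lem:step}}
\begin{proof}
For closed $S$, let $\cH_S$ be generated by $(V_f,Y_f)_{f\in S}$. List $S$ in an order extending $\prec$. Each $Q_f$ is a function of $V_f$ and earlier variables in the list. The joint density of $X^*$ and $(V_f,Y_f)_{f\in S}$ is therefore $\prod_{f\in S}\rho(v_f)l_f(y_f|x,Q_f)$. Hence (\ref{eq:posterior}) is the conditional density of $X^*$ given $\cH_S$.

Write $S'=S\cup\{e\}$. Concavity of $\phi$ gives $B(S_e)\ge B(S)\ge B(S')$, and we may assume $B(S')>0$.

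Condition on $\cH_{S_e}$, and put
\[
U=F_{S_e}(X^*),\qquad u=F_{S_e}(x),\qquad \beta=\EE[\phi(F_S(x))|\cH_{S_e}].
\]
If $u\in\{0,1\}$, then $\phi(F_S(x))=\phi(F_{S'}(x))=0$ almost surely, and we read $\beta^2/\phi(u)$ as $0$. Suppose $0<u<1$. Since $F_{S_e}$ is continuous, $U$ is conditionally uniform. Up to null sets,
\[
\{X^*\le x\}=\{U\le u\},\qquad\{X^*\le Q_e\}=\{U\le V_e\}.
\]
Use the notation of Lemma~\ref{lem:arcsine} with $\cH=\cH_S$, so that $F(u)=F_S(x)$.

The pair $(V_e,N_e)$ is independent of $(X^*,\cH_S)$. Given $\cH_S$ with $0<F(u)<1$ and $V_e=v$, let $\pi_-$ and $\pi_+$ be the laws of $Y_e$ conditional on $U\le u$ and on $U>u$. We have
\[
\PP(U\le v|U\le u,\cH_S)-\PP(U\le v|U>u,\cH_S)=\Delta(v),
\]
so these laws are at total variation distance $\theta_e\Delta(v)$. By Bayes' rule and the standard bound on the Bhattacharyya coefficient in terms of total variation,
\begin{align*}
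\EE[\phi(F_{S'}(x))|\cH_S,V_e=v]&=\phi(F(u))\sum_y\sqrt{\pi_-(y)\pi_+(y)}\\
&\le\phi(F(u))\sqrt{1-\theta_e^2\Delta(v)^2}
\le\phi(F(u))\big(1-\tfrac12\theta_e^2\Delta(v)^2\big).
\end{align*}
Integrate against $\rho$, apply Lemma~\ref{lem:arcsine} conditionally on $\cH_{S_e}$, and take expectations. Together with Cauchy--Schwarz, this gives
\[
B(S)-B(S')\ge\frac{\theta_e^2}{12\sqrt2\,\pi}\,\EE\frac{\beta^2}{\phi(u)}
\ge\frac{\theta_e^2}{12\sqrt2\,\pi}\,\frac{B(S)^2}{B(S_e)}
\ge\frac{C_e}{40}\,\frac{B(S)^2}{B(S_e)}.
\]
The last step uses $C_e\le\theta_e^2\log2$ and $12\sqrt2\,\pi\log2<40$. Dividing by $B(S)B(S')\le B(S)^2$ proves the lemma.
\end{proof}

\section{Proof of Lemma \ref{lem:shift}}
\begin{proof}
When $X^*=x\in[0,1]$, the transcript $y\in\{0,1\}^S$ has probability
\[
P^S_x(y)=\prod_{e\in S}l_e(y_e|x,Q_e(y)).
\]
Its marginal on $S_e$ is $P_x^{S_e}$. An estimator takes at most $2^{|S|}$ values, so $g_S(\ell)\le\min\{1,2^{|S|}\ell\}$ and $\kappa_S<\infty$.

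Let $\psi(x,y)=\sqrt{P^S_x(y)}$ for $x\in[0,1]$ and $\psi(x,y)=0$ otherwise. Let $\psi_\ell(x,y)=\psi(x+\ell,y)$, and write $\|\cdot\|$ for the norm of $L^2(\RR\times\{0,1\}^S)$. We first show that
\begin{equation}\label{eq:shift}
\|\psi-\psi_\ell\|^2\le\sigma\sqrt\ell,\qquad\text{where }\sigma=2+4\sum_{e\in S}C_e\kappa_{S_e}.
\end{equation}

Suppose $x,x+\ell\in[0,1]$, and let $E_e=\{x\le Q_e<x+\ell\}$. Outside $E_e$, the response to $e$ has the same conditional law under both targets. Let $\tilde P$ be the transcript law that uses this common law outside $E_e$ and a fair coin on $E_e$. The chain rule for relative entropy gives
\[
\mathrm{KL}(P^S_z\|\tilde P)=\sum_{e\in S}C_eP^S_z(E_e),\qquad z\in\{x,x+\ell\}.
\]
The inequality $\sum_y(\sqrt{P(y)}-\sqrt{\tilde P(y)})^2\le\mathrm{KL}(P\|\tilde P)$ now yields
\[
\sum_y(\psi(x,y)-\psi_\ell(x,y))^2\le2\sum_{e\in S}C_e\big(P^S_x(E_e)+P^S_{x+\ell}(E_e)\big).
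\]
After integration over $x$, the two probabilities are at most $\PP(Q_e-\ell<X^*\le Q_e)$ and $\PP(Q_e<X^*\le Q_e+\ell)$. Each is at most $\kappa_{S_e}\sqrt\ell$, because $Q_e\pm\ell/2$ are $S_e$-estimators. The $x$ for which exactly one of $x,x+\ell$ lies in $[0,1]$ contribute $2\min\{\ell,1\}\le2\sqrt\ell$. This proves (\ref{eq:shift}).

Next let $\xi$ be an $S$-estimator, and put $E=\{(x,y):|x-\xi(y)|\le\ell/2\}$. Define
\[
p=\|\psi I_E\|^2=\PP(|X^*-\xi|\le\ell/2),\qquad p'=\|\psi_\ell I_E\|^2=\PP(|X^*-\xi-\ell|\le\ell/2).
\]
The two intervals are adjacent, so $p+p'\le g_S(2\ell)\le\kappa_S\sqrt{2\ell}$. The triangle inequality and (\ref{eq:shift}) show that $a=p/\sqrt\ell$ satisfies
\[
\sqrt a\le\big(\sqrt2\,\kappa_S-a\big)^{1/2}+\sqrt\sigma.
\]
Choose $\ell$ and $\xi$ so that $a\to\kappa_S$. Then $\kappa_S\le\big(1-(\sqrt2-1)^{1/2}\big)^{-2}\sigma\le8\sigma$.
\end{proof}

\section{Proof of Theorem \ref{thm:converse} and Proposition \ref{prop:noiseless}}
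\begin{proof}[Proof of Theorem \ref{thm:converse}]
Conditioning on the seed, we may assume that the strategy is deterministic. Lemma~\ref{lem:shift}, Proposition~\ref{prop:chain}(a) and induction give $\kappa_S\le16Z_S(32C)$. Taking $\ell=2\delta$ proves (\ref{eq:convC}).

For (\ref{eq:convT}), let $\Lambda_S=\sum_y\max_xP_x^S(y)$, the exponential of the maximal leakage \cite{IWK}. Then
\[
\PP(|\xi-X^*|\le\delta)=\sum_y\int_0^1I(|x-\xi(y)|\le\delta)P^S_x(y)\,dx\le2\delta\Lambda_S.
\]
There are finitely many possible query points, so $x\mapsto P^S_x$ takes finitely many values. Choose $x_0<\dots<x_n$ at which all of them occur. Bounding a maximum by the first value plus all positive increments gives
\[
\Lambda_S\le1+\sum_{k=1}^n\mathrm{TV}(P^S_{x_{k-1}},P^S_{x_k}).
\]
Couple the transcripts for $x_{k-1}$ and $x_k$ one response at a time, in an order extending $\prec$, using maximal couplings. While they agree, the responses to $e$ differ with probability $\theta_eI(x_{k-1}\le Q_e<x_k)$. Hence
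\[
\Lambda_S\le1+\sum_{e\in S}\theta_e\sum_{k=1}^nP^{S_e}_{x_k}(x_{k-1}\le Q_e<x_k)\le1+\sum_{e\in S}\theta_e\Lambda_{S_e}.
\]
The last step holds because each transcript on $S_e$ belongs to at most one of the $n$ events. Induction gives $\Lambda_S\le Z_S(\theta)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:noiseless}]
The lower bound follows from (\ref{eq:convT}). For the upper bound, construct disjoint finite sets $T_e\subset(0,1)$ in an order extending $\prec$. The points of $\bigcup_{f\prec e}T_f$ cut $[0,1]$ into cells. Let $T_e$ contain one unused interior point of each cell. Query $e$ is asked at the point of $T_e$ in the cell containing $X^*$.

By induction, the responses in $S_e$ identify that cell. Together with $Y_e$ they then determine $I(X^*\le q)$ for every $q\in T_e$. Also $|T_e|=1+\sum_{f\prec e}|T_f|$, so $|T_e|=Z_{S_e}(1)$. The responses in $S$ thus locate $X^*$ among $Z_S(1)$ cells. The construction depends only on the order of the points, so we may move them to make these cells equal in length. The midpoint of the final cell then has mean error $1/(4Z_S(1))$.
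\end{proof}

\section{Proof of Theorem \ref{thm:graph}}
\begin{proof}
We bound the growth of the chain polynomial and apply (\ref{eq:transfer}). For a set $A$ of agents, write $C(A)=\sum_{j\in A}C_j$. By definition, $C(\cB(i,s))\le(e^{\Gamma s}-1)/s$. Hence for every $i$,
\begin{equation}\label{eq:row}
\sum_{s\ge1}e^{-2\Gamma s}C(\cB(i,s))\le\sum_{s\ge1}\frac{e^{-\Gamma s}-e^{-2\Gamma s}}s=\log(1+e^{-\Gamma})\le\log2.
\end{equation}
Let $(i_0,s_0)$ attain $\Gamma$, and put $\cB_0=\cB(i_0,s_0)$ and $\mu=s_0C(\cB_0)$.

\emph{Synchronous lower bound.} The query of $i$ in round $t$ precedes that of $j$ in round $t'$ exactly when $t'-t\ge\max\{1,\dist(i,j)\}$. Divide time into blocks of $3s_0$ rounds. Let $A_k$ consist of the queries made in $\cB_0$ during the first $s_0$ rounds of block $k$. These sets are ordered as in Proposition~\ref{prop:chain}(d), and each has weight $\mu$. Every response reaches all agents within $M$ rounds. We may therefore take $\gamma_1=\log(1+\mu)/(3s_0)=\Gamma/3$.

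\emph{Synchronous upper bound.} Multiply the weight of a chain in rounds $t_1<\dots<t_k\le t$ by
\[
e^{2\Gamma t}\prod_{l<k}e^{-2\Gamma(t_{l+1}-t_l)}\ge1.
\]
Sum over its elements from last to first, using (\ref{eq:row}). Chains with $k\ge1$ elements have total weight at most $tC(\cN)e^{2\Gamma t}(\log2)^{k-1}$. This is summable in $k$, so we may take $\gamma_2=2\Gamma$.

\emph{Gossip lower bound.} Every edge is used at rate at least $2/D$. By Markov's inequality, a message crosses a given path of length at most $s_0$ within time $2Ds_0$ with probability at least $3/4$.

Divide time into blocks, each made of three windows of lengths $2Ds_0$, $s_0$ and $2Ds_0$. Let $A_k$ contain the queries in the middle window of block $k$ made by those agents of $\cB_0$ that are reached from $i_0$ in the first window and reach $i_0$ in the third. These sets are ordered as in Proposition~\ref{prop:chain}(d). Their weights are independent copies of a variable $W$. Independence of the windows gives $\EE W\ge\mu/2$. Comparison with all middle-window queries in $\cB_0$ gives $\EE W^2\le\mu^2+\mu$.

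The function $f(z)=z^{-1}\log(1+z)=\int_0^1(1+az)^{-1}da$ is convex and decreasing. Jensen's inequality under the size-biased law of $W$ gives
\[
\EE\log(1+W)\ge\EE W\cdot f\Big(\frac{\EE W^2}{\EE W}\Big)\ge\frac{\mu\log(3+2\mu)}{4(1+\mu)}\ge\frac18\log(1+\mu).
\]
The last step is checked separately for $\mu\le1$ and $\mu\ge1$. Blocks have length at most $5Ds_0$, and $S_{i_0}(t-\sqrt t)\subseteq S_i(t)$ with probability tending to one. By the law of large numbers we may take $\gamma_1=\Gamma/(40D)$.

\emph{Gossip upper bound.} Each agent takes part in contacts at rate at most $\nu=D+1\ge2$. Since $1+sC(\cB(i,s))\le(2\nu)^s$, we have $\Gamma\le\Gamma_0:=\log(2\nu)$. Also $\Gamma_0>1$. Put $r_0=4\nu^3$ and $r=8\nu^3\Gamma\ge r_0\Gamma/\Gamma_0$.

Suppose the clock of $i$ ticks at time $0$, and let $\tau_j$ be the time at which the response first reaches $j$. Put $d_j=\max\{1,\dist(i,j)\}$. The response starts at $i$ and its partner, and needs at least $d_j-1$ further contacts to reach $j$. Summing over all sequences of $d_j-1$ successive contacts gives
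\[
\EE e^{-r_0\tau_j}\le2(\nu/r_0)^{d_j-1}=2e^{-2\Gamma_0(d_j-1)}.
\]
Jensen's inequality with exponent $\Gamma/\Gamma_0$ gives $\EE e^{-r\tau_j}\le2e^{-2\Gamma(d_j-1)}\le8\nu^2e^{-2\Gamma d_j}$. Therefore, by (\ref{eq:row}),
\[
\sum_jC_j\int_0^\infty e^{-rz}\PP(\tau_j<z)\,dz
\le\frac{8\nu^2}r(1-e^{-2\Gamma})\sum_{s\ge1}e^{-2\Gamma s}C(\cB(i,s))\le\log2.
\]
Whether one query precedes a later one by a given agent depends only on the contact attached to the first query and on the contacts strictly between the two. For consecutive elements of a chain these time intervals are disjoint. By the Mecke formula for Poisson processes, the expected weight of chains is thus an iterated integral of products of the factors $C_j\PP(\tau_j<z)$. As in the synchronous case, chains with $k\ge1$ elements in $[0,t]$ have expected weight at most $tC(\cN)e^{rt}(\log2)^{k-1}$. By Markov's inequality we may take $\gamma_2=r$.
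\end{proof}

\section{Proof of Theorem \ref{thm:gossip}}
Put $\theta=1-2\epsilon$ and $\lambda=2+2\theta=4(1-\epsilon)$.

\begin{proof}[Proof of (a)]
Let $Z_i=Z_{S_i(t)}(\theta)$. Suppose $i$ makes a query and contacts $j$. By Proposition~\ref{prop:chain}(a) and (c), the new values of $Z_i$ and $Z_j$ are at most $(1+\theta)Z_i+Z_j$. So $\sum_kZ_k$ increases by at most $(1+2\theta)Z_i+Z_j$. This happens at rate $P_{i,j}$. Double stochasticity bounds the drift of $\sum_kZ_k$ by $\lambda\sum_kZ_k$, and hence $\EE Z_i\le Me^{\lambda t}$. By (\ref{eq:convT}),
\[
\PP(|\xi_{i,t}-X^*|\le e^{-rt})\le2Me^{(\lambda-r)t},
\]
which tends to zero for $r>\lambda$.
\end{proof}

\begin{proof}[Proof of (b)]
The strategy lets many copies of a candidate interval be bisected as if there were no noise, and then identifies a copy that received only correct responses. Set
\[
T=\tfrac15\log M,\qquad\tau=\sqrt T,\qquad m=\lfloor\lambda T/\log2\rfloor.
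\]
Cells are dyadic intervals $(a,b]$. Terms $o(1)$ refer to $M\to\infty$ with $\epsilon$ fixed. Estimates are conditional on the target and on the past, and are uniform in both.

In a \emph{configuration}, each agent holds at most one candidate cell, and all candidates have the same depth. It is \emph{valid} if some candidate contains $X^*$. In that case let $i^*$ be the lowest-indexed agent with such a candidate.

\emph{Step 1: Testing and selection.} A \emph{test} lasts time $\tau$. Each agent with a candidate queries its left endpoint during the first half and its right endpoint during the second half. It takes a majority verdict at each endpoint, resolving ties as $0$. With $n$ responses, a verdict is wrong with probability at most $(1-\theta^2)^{n/2}$. Averaging over the Poisson numbers of ticks, the verdicts are wrong independently, each with probability at most
\[
\eta=\exp\big(-\tfrac\tau2(1-\sqrt{1-\theta^2})\big).
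\]
An agent's \emph{report} consists of its index, its candidate and its two verdicts. Given a set of reports, the \emph{selection rule} picks the one whose candidate contradicts the fewest verdicts in the set, breaking ties by lowest index.

Consider the reports of a set of agents that contains $i^*$ and is independent of the verdicts. List in increasing order the verdicts at or beyond the right endpoint of the true cell. A candidate to the right of the true cell differs from it precisely on an initial segment of this list. The segment is nonempty because $i^*$ has reported. If it has length $k$, that candidate can win or tie only if at least $k/2$ of these verdicts are wrong. This event depends only on $k$ and has probability at most $(2\sqrt\eta)^k$. The left side is symmetric. For large $M$,
\begin{equation}\label{eq:select}
\PP(\text{the rule does not pick }i^*)\le2\sum_{k\ge1}(2\sqrt\eta)^k\le8\sqrt\eta.
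\end{equation}

\emph{Step 2: A stage.} A \emph{stage} consists of a test, a spreading period of length $\tau$, and a bisection period of length $T$. After the test, all reports are copied at every contact. Each copy carries a working cell, initially the candidate, and an agent keeps the first copy it gets of each report.

During the bisection period, an agent with reports applies the selection rule whenever its clock ticks. It queries the midpoint of the selected working cell, replaces that cell by the half indicated by the response, and then makes its contact. At the end of the stage it applies the rule once more. Its new candidate is drawn uniformly from the cells that are $m$ levels deeper than the old candidates and meet the selected working cell. All reports are then discarded.

We claim that a stage takes a valid configuration to a valid one with probability $1-o(1)$.

Follow the holders of the report of $i^*$. When there are $h$ of them, each contacts a non-holder at rate $(M-h)/(M-1)$ and is contacted by one at the same rate. Contacts between holders have total rate $h(h-1)/(M-1)$. Compare this with a branching process in which each particle splits at rate $1$ by its own tick and at rate $1$ passively. The rates differ in total by $3h(h-1)/(M-1)$. The branching population is a Yule process of rate $2$, whose second moment at time $t$ is at most $2e^{4t}$. The two processes can therefore be coupled for time $\tau+T$, with no contact between holders, except with probability $O(e^{4(\tau+T)}/M)=o(1)$. The coupling is independent of the verdicts.

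Attach a noise bit to every tick. The \emph{level} $n$ of a particle is the number of ticks on its lineage during the bisection period. The particle is \emph{clean} if all their noise bits are zero. A clean particle of level $n$ is replaced by
\begin{itemize}
\item two clean particles of level $n$, at rate $1$;
\item two clean particles of level $n+1$, at rate $1-\epsilon$;
\item no clean particle, at rate $\epsilon$.
\end{itemize}
Starting from one particle, it follows that for $z>0$,
\begin{equation}\label{eq:gen}
\EE\sum_{\text{clean at time }t}z^n=e^{\lambda zt/2}.
\end{equation}
Thus $W_t=e^{-\lambda t}\sum_{\text{clean}}2^n$ is a martingale of mean one, the additive martingale of a branching random walk \cite{Biggins}. The three transitions change the sum by $2^n$, $3\cdot2^n$ and $-2^n$. Using (\ref{eq:gen}) at $z=4$, and its derivative at $z=2$, we get
\[
\operatorname{Var}W_T\le\int_0^T10e^{-2\lambda t}e^{2\lambda t}dt=10T,\qquad
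\EE\sum_{\text{clean at time }T}(n+1)2^n=(1+\lambda T)e^{\lambda T}.
\]

The number $H$ of particles at the start of the bisection period is geometric with mean $e^{2\tau}$. So $H\ge T^2$ with probability $1-o(1)$. Give a particle of level $n$ weight $2^n$. Conditionally on such an $H$, Chebyshev's inequality shows that the final clean particles have total weight at least $\frac34He^{\lambda T}$, except with probability $160/T$.

When the coupling succeeds, call a final clean particle \emph{good} if all $n+1$ selections on its lineage, including the final one, pick $i^*$. Which agents' reports are held at a given place and time depends only on the contacts after the test. Hence (\ref{eq:select}) applies conditionally on those contacts, their noise bits and the coupling. The clean particles that are not good have expected total weight at most
\[
8\sqrt\eta\,(1+\lambda T)He^{\lambda T}=o(1)He^{\lambda T}.
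\]
By Markov's inequality, with probability $1-o(1)$ the good particles have total weight at least $\frac12He^{\lambda T}\ge\frac12T^22^m$.

The working cell of a good particle of level $n$ contains $X^*$ and lies $n$ levels below the old candidate. Its new candidate is therefore correct with probability $\min\{1,2^{n-m}\}$, independently of the other draws. All these draws fail with probability at most $e^{-T^2/2}$. This proves the claim.

\emph{Step 3: Recovering from failures.} We use the backtracking walk of Feige, et al., \cite{FRPU}. Fix an integer $K$, and consider the tree of cells whose depth is a multiple of $Km$. Agent 1 maintains a node $J$, initially the root. Time is divided into blocks, each with three parts.
\begin{enumerate}
\item Agent 1 tests $J$.
\item The network runs $K$ stages, starting with $J$ as the only candidate.
\item The final candidates are tested, the reports are spread for time $10T=2\log M$, and agent 1 applies the selection rule.
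\end{enumerate}
If $J$ is not the root and a verdict in part 1 contradicts $X^*\in J$, agent 1 moves to the parent of $J$. Otherwise it moves to the selected candidate, which is a child of $J$, or stays if it has no report. A block lasts $(K+10+o(1))T$.

The time for a report to reach all agents is a sum of independent exponentials with rates $2h(M-h)/(M-1)$, $1\le h<M$. Its mean is at most $1+\log M$ and its variance is at most $4$. It is therefore below $2\log M$ with probability $1-o(1)$. By Steps 1 and 2, there is $\zeta=o(1)$ such that, with conditional probability at least $1-\zeta$, agent 1 moves to the correct child if $X^*\in J$ and to the parent otherwise.

After $k$ blocks, let $J'$ be the deepest ancestor of $J$ containing $X^*$, possibly $J$ itself. Let $\Phi_k$ be the tree depth of $J'$ minus the tree distance from $J$ to $J'$. Each block changes $\Phi_k$ by at most one, and increases it with conditional probability at least $1-\zeta$. The strong law for bounded martingale differences gives $\liminf_k\Phi_k/k\ge1-2\zeta$ almost surely. The midpoint of $J$ lies in $J'$, so it is within $2^{-Km\Phi_k}$ of $X^*$.

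Agent 1 circulates this midpoint with a time stamp, and the other agents output the newest one they have. For fixed $M$, that value is at most $\sqrt t$ old with probability tending to one. Consequently,
\[
\liminf_{M\to\infty}r^*\ge\lim_{M\to\infty}\frac{(1-2\zeta)Km\log2}{(K+10+o(1))T}=\frac{K\lambda}{K+10}.
\]
Letting $K\to\infty$ and using (a) completes the proof.
\end{proof}

\end{document}
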